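# SHORT PROOFS OF LE CAM'S CONVERGENCE THEOREMS UNDER DIMENSIONALITY RESTRICTIONS

Claude

*Autonomous unpublished manuscript*

For independent identically distributed observations, Le Cam (1973) constructed a test of a small Hellinger ball against the dyadic rings around it, with exponential error bounds involving the weak covering numbers of the rings. We prove this theorem from an elementary inequality, with both bounds halved. No minimax theorem, affinity between convex hulls or dominating measure is needed. His theorem on the $n^{1/2}$ rate for posterior distributions follows, under his assumptions on the model and the priors.

We also show, without constructing any composite tests, that estimates converging at the rate $n^{1/2}$ exist when the parameter set has finite metric dimension for the Hellinger distance. It suffices to maximize a weighted likelihood over a sequence of nets.

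*Key words and phrases.* Hellinger distance, metric dimension, posterior distributions, penalized likelihood.

**1. Introduction.** Suppose that $n$ independent observations are drawn from one member of a family $\{p_\theta;\ \theta\in\Theta\}$ of probability measures on $(\mathscr X,\mathscr A)$, and call their joint law $P_\theta^n$. The family need not be dominated. We take distinct parameters to give distinct measures, and metrize $\Theta$ by the Hellinger distance $h$, where

$$h^2(s,t)=1-\rho(p_s,p_t),\qquad \rho(P,Q)=\int (dP\,dQ)^{1/2}.$$

Two points begin to be distinguishable when their distance is of order $n^{-1/2}$. Le Cam [9] showed that the same accuracy is attainable in estimation if $\Theta$ is finite dimensional in a suitable sense. His central result, Theorem 1 of [9], is a test of a small ball against alternatives at all dyadic distances at once. His Theorem 2 applies it to posterior distributions. His introduction announces the existence of estimates converging at the rate $n^{1/2}$ under a covering condition of Euclidean type. This note gives short proofs of these three results. The negative results of [9] and its application to maximum probability estimates are not treated.

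Section 2 contains the lemmas. Section 3 proves the testing theorem under the original hypothesis of weak coverings; the whole proof consists of Lemma 3 and a geometric series. Section 4 proves the posterior theorem under the original assumptions (A1) to (A5). Section 5 constructs the estimates under the covering condition, using only Lemma 1. No result is assumed from the literature.

The proof in [9] passes from tests to convex hulls of product measures, and back, through the minimax identity in Kraft [8]. It also needs a product inequality for the affinities of those hulls, quoted from another paper, and a separate reduction for undominated families. Later treatments [2], [3], [5], [6], [10, Section 32.2] work with metric coverings and rest on a test between two Hellinger balls. That test comes from the convexity argument or from the analysis of a special statistic [4], [12]. Estimates are then obtained by comparing net points in pairs. In Sections 3 and 4, the inequality $(\sqrt2-x)(\sqrt2+x)\ge1$ for $|x|\le 1$ replaces these tools. In Section 5, both the tests between balls and the pairwise selection rule disappear.

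Several ideas are borrowed. Lemmas 1 and 2, the use of rings, and the comparison of the true law with a local prior average are Le Cam's. Bounding a posterior by means of a test goes back to Schwartz [11]. The closest relatives of Lemma 3 are the exponential bound in Lemma 5 of [9] and a remark of Goldenshluger, Juditsky and Nemirovski [7, Section 2.2]. They turn a nonrandomized test with both errors at most $\alpha$ into a "detector" with exponential moments at most $2(\alpha(1-\alpha))^{1/2}$. Our variant is affine in the test and uses only the sum of the errors, which is what Le Cam's constants require. Multiplying and adding such statistics is standard [7], [13].

In Section 5, penalized likelihood on a countable set follows Barron and Cover [1], and the affinity bound for a true value in that set is classical; see [5, Section 2]. Weighted unions of nets occur in [6] and [14, Section 9]. Replacing the true law by a nearby net point is used for Gaussian mixtures in [15, Appendix E.8]. We combine these devices with nets of mesh $2^{-j}n^{-1/2}$ and weights that do not depend on $n$, so that no factor $\log n$ appears and no Kullback–Leibler condition is needed.

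**2. Testing against finitely many sets of alternatives.** We write $Pf$ for $\int f\,dP$. A test is a measurable function with values in $[0,1]$, read as the probability of accepting the hypothesis.

DEFINITION. Two subsets $B$ and $A$ of $\Theta$ are *half separated by $N$ observations* if some test $\varphi$ on $\mathscr X^N$ satisfies

$$P_\theta^N(1-\varphi)+P_t^N\varphi\le 1-2^{-1/2}\qquad\text{for all }\theta\in B,\ t\in A .$$

The first two lemmas are standard. They are not used in the proof of Theorem 1.

LEMMA 1. *For $s,t\in\Theta$ and every test $\psi$ on $\mathscr X^n$,*

$$\rho(P_s^n,P_t^n)\le e^{-nh^2(s,t)},\tag{1}$$

$$|P_s^n\psi-P_t^n\psi|\le (2n)^{1/2}h(s,t).\tag{2}$$

PROOF. Put $h=h(s,t)$. The affinity in (1) equals $(1-h^2)^n$, which lies between $1-nh^2$ and $e^{-nh^2}$. Let $f$ and $g$ be the square roots of the densities of $P_s^n$ and $P_t^n$ with respect to their sum. The left side of (2) is at most

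$$\tfrac12\|f^2-g^2\|_1\le\tfrac12\|f+g\|_2\|f-g\|_2\le\|f-g\|_2\le(2nh^2)^{1/2}.\qquad\square$$

LEMMA 2. *Let $\beta=2\log3$. If $Nh^2(s,t)\ge\beta$, the closed balls of radius $1/(16N^{1/2})$ about $s$ and $t$ are half separated by $N$ observations.*

PROOF. The likelihood ratio test of $s$ against $t$ has error sum $\int dP_s^N\wedge dP_t^N\le\rho(P_s^N,P_t^N)\le1/9$. By (2), moving either point within its ball adds at most $\sqrt2/16$. Finally $1/9+\sqrt2/8<1-2^{-1/2}$. $\square$

LEMMA 3. *Let $B\subset\Theta$ be nonempty, and let $\{A_i\}$ be a finite family such that $B$ and $A_i$ are half separated by $N_i$ observations. Given $n$, put $\gamma_i=2^{-\lfloor n/N_i\rfloor/2}$. There is a test $\omega$ on $\mathscr X^n$ with*

$$P_\theta^n(1-\omega)\le\tfrac12\sum_i\gamma_i\quad(\theta\in B),\qquad P_t^n\omega\le\tfrac12\gamma_i\quad(t\in A_i).$$

PROOF. Fix $i$, write $N=N_i$, and let $\varphi$ be the separating test. The positive functions

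$$u=\sqrt2-1+2(1-\varphi),\qquad v=\sqrt2-1+2\varphi$$

satisfy $uv=2-(2\varphi-1)^2\ge1$. Half separation says exactly that $P_\theta^Nu+P_t^Nv\le\sqrt2$ for $\theta\in B$ and $t\in A_i$. Put $a=\sup_{\theta\in B}P_\theta^Nu$ and $f=u/(a\sqrt2)$. Since $1/u\le v$,

$$P_\theta^Nf\le2^{-1/2},\qquad P_t^N(1/f)\le\sqrt2\,a(\sqrt2-a)\le2^{-1/2}.\tag{3}$$

Let $L_i$ be the product of the values of $f$ on $\lfloor n/N\rfloor$ disjoint blocks of $N$ observations. By independence, $P_\theta^nL_i\le\gamma_i$ on $B$ and $P_t^n(1/L_i)\le\gamma_i$ on $A_i$.

Now set $L=\sum_iL_i$ and $\omega=1/(1+L^2)$. From $1+L^2\ge2L$ we get $1-\omega\le L/2$ and $\omega\le1/(2L_i)$. Integration gives both assertions. $\square$

**3. Construction of the test.** Fix $\theta_0\in\Theta$ and write $h(\theta)=h(\theta,\theta_0)$. For $\nu\ge3$ consider the ring and the ball

$$\Theta_\nu=\{\theta:\ \beta2^{-\nu}\le h^2(\theta)\le\beta2^{1-\nu}\},\qquad B_\nu=\{\theta:\ h^2(\theta)\le2^{-\nu-8}\}.$$

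The *weak covering number* $K'_\nu$ is the least number of sets needed to cover $\Theta_\nu$ when each must be half separated from $B_\nu$ by $2^\nu$ observations. These sets need not be small for $h$. By Lemma 2, however, $K'_\nu$ is at most the number of balls of radius $2^{-\nu/2-4}$, centered in $\Theta_\nu$, needed to cover $\Theta_\nu$. So the theorem also holds with these metric covering numbers.

THEOREM 1. *Let $m\ge3$ and $k\ge1$ be integers, $n=2k2^m$ and $K'(m)=\max_{3\le\nu\le m}K'_\nu$. There is a test $\omega$ on $\mathscr X^n$ such that*

(i) $P_\theta^n(1-\omega)\le K'(m)\,2^{-k}$ *for $\theta\in B_m$;*

(ii) $P_\theta^n\omega\le\frac12\,2^{-k2^{m-\nu}}\le\frac12\exp\{-nh^2(\theta)/16\}$ *for $\theta\in\Theta_\nu$, $3\le\nu\le m$.*

PROOF. If $K'(m)=\infty$, take $\omega=0$. Otherwise apply Lemma 3 to the covering sets of $\Theta_3,\dots,\Theta_m$ and to $B=B_m$, which is contained in each of $B_3,\dots,B_m$. A set from the cover of $\Theta_\nu$ has $N_i=2^\nu$ and $\gamma_i=2^{-k2^{m-\nu}}$. This gives the first inequality of (ii). It also gives (i), because

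$$\tfrac12\sum_i\gamma_i\le\tfrac12K'(m)\sum_{j\ge k}2^{-j}=K'(m)2^{-k}.$$

On $\Theta_\nu$ one has $nh^2(\theta)/16\le(\beta/4)\,k2^{m-\nu}$, and $\beta/4=\log\sqrt3<\log2$. This gives the second inequality of (ii). $\square$

REMARK 1. Theorem 1 of [9] is this statement with the bounds doubled. The compactness assumption made there serves only to make the $K'_\nu$ finite.

REMARK 2. One might define half separation by asking only that the infimum over tests of the maximal error sum be at most $1-2^{-1/2}$. A test within $\eta$ of that value multiplies the last bound in (3) by $(1+\sqrt2\eta)^2$. For fixed $n$ and small $\eta$ the total loss is less than a factor $2$, so the bounds of [9] follow under this definition too.

**4. An application to posterior distributions.** The assumptions are those of [9]. The first three concern the model.

(A1) The map $\theta\mapsto p_\theta$ is one to one.

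(A2) For some compact $\Theta_0\subset\Theta$ there are tests $\varphi_n$ on $\mathscr X^n$ with $P_{\theta_0}^n(1-\varphi_n)+\sup_{t\notin\Theta_0}P_t^n\varphi_n\to0$.

(A3) The weak covering numbers of the sets $\Theta_\nu\cap\Theta_0$, $\nu\ge3$, have a finite bound $K$.

The priors $\mu_n$ are probability measures on a $\sigma$-field of $\Theta$ that contains the Borel subsets of $\Theta_0$ and makes each map $\theta\mapsto p_\theta(A)$, $A\in\mathscr A$, measurable. Put

$$V(\tau)=\{\theta\in\Theta_0:\ h(\theta)\le\tau\},\qquad V=V(\beta^{1/2}/2),\qquad W_n(\delta)=\{\theta:\ h(\theta)\le\delta/(16n^{1/2})\}.$$

(A4) For some $b\ge1$, one has $\mu_n[V(\tau\sqrt2)]\le b\,\mu_n[V(\tau)]$ for all $n$ and all $\tau>0$.

(A5) For each $\delta>0$, $\ \limsup_n n^{-1}\log\{\mu_n(V^c)/\mu_n[W_n(\delta)]\}\le0$.

Let $F_{x,n}(S)$ be the posterior probability of $S$ given $n$ observations $x$. We use only its defining property: $F=F_{x,n}(S)$ takes values in $[0,1]$ and, for every test $\psi$,

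$$\int_\Theta P_t^n(\psi F)\,\mu_n(dt)=\int_SP_t^n\psi\ \mu_n(dt).\tag{4}$$

THEOREM 2. *Assume* (A1) *to* (A5). *For each $\varepsilon>0$ there is a $z$ such that*

$$\limsup_{n\to\infty}P_{\theta_0}^n\{F_{x,n}[V(z/n^{1/2})]<1-\varepsilon\}<\varepsilon .$$

PROOF. Put $\delta=\varepsilon^2/3$. Choose a positive integer $q$ with $2^q\delta^2\ge1024\beta$, and then a positive integer $l$ with

$$\sum_{i\ge l}(K+b^{q+i})\,2^{-2^{i-1}}\le\delta .$$

Let $z^2=\beta2^{l+1}$, let $S$ be the complement of $V(z/n^{1/2})$, and write $F=F_{x,n}(S)$ and $W=W_n(\delta)$. Define $m$ by $2^m\le n<2^{m+1}$. Since $z^2/n>\beta2^{l-m}$, the set $S$ is covered by $V^c$ and the rings $R_i=\Theta_{m-i}\cap\Theta_0$, $l\le i\le m-3$.

By (A2), $\{\theta_0\}$ and $\Theta_0^c$ are half separated by some number $N\ge4$ of observations. The compact set $\{t\in\Theta_0:h^2(t)\ge\beta/4\}$ is covered by finitely many of the balls of Lemma 2. Hence $V^c$ is covered by a fixed number $J$ of sets, each half separated from $\{\theta_0\}$ by $N$ observations. Apply Lemma 3, with $B=\{\theta_0\}$, to these sets together with the covering sets of the $R_i$. Writing $\eta_n=2^{-\lfloor n/N\rfloor/2}$, we obtain a test $\omega$ with

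$$P_{\theta_0}^n(1-\omega)\le J\eta_n+K\sum_{i\ge l}2^{-2^{i-1}},\qquad P_t^n\omega\le\eta_n\ \text{ on }V^c,\qquad P_t^n\omega\le2^{-2^{i-1}}\ \text{ on }R_i .$$

By (2) and the choice of $N$, the function $h$ is bounded away from zero on $\Theta_0^c$. So for large $n$ we have $W=V(\delta/(16n^{1/2}))$, and $\mu_n(W)>0$ by (A5). On $R_i$ we have $h^2\le4\beta2^i/n\le2^{q+i}\delta^2/(256n)$, so (A4) gives $\mu_n(R_i)\le b^{q+i}\mu_n(W)$.

For $t\in W$, inequality (2) gives $P_{\theta_0}^n(\omega F)\le\delta+P_t^n(\omega F)$. Average this over $W$, enlarge the domain of integration to $\Theta$, and use (4). Since $F\le(1-\omega)+\omega F$,

$$\begin{aligned}P_{\theta_0}^nF&\le\delta+P_{\theta_0}^n(1-\omega)+\frac1{\mu_n(W)}\int_SP_t^n\omega\ \mu_n(dt)\\&\le\delta+\sum_{i\ge l}(K+b^{q+i})2^{-2^{i-1}}+\Big(J+\frac{\mu_n(V^c)}{\mu_n(W)}\Big)\eta_n .\end{aligned}$$

The last term tends to zero by (A5). Markov's inequality now gives $\limsup P_{\theta_0}^n\{F>\varepsilon\}\le2\delta/\varepsilon<\varepsilon$. $\square$

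**5. Penalized likelihood estimates.** Here the assumptions of Section 4 are dropped in favor of the dimensionality condition described in the introduction of [9].

(D) There are constants $C$ and $d\ge0$ such that, whenever $0<\varepsilon\le\Delta$, each subset of $\Theta$ of diameter at most $\Delta$ can be covered by at most $C(\Delta/\varepsilon)^d$ sets of diameter at most $\varepsilon$.

THEOREM 3. *Assume* (D), *and put $M=C\sum_{i\ge0}(2i+2)^de^{-i^2/2}$. For every $n$ there is a measurable estimate $\hat\theta_n$, taking countably many values, such that for all $\theta\in\Theta$ and $z\ge0$*

$$P_\theta^n\{n^{1/2}h(\hat\theta_n,\theta)>z+1\}\le(3+2M)\exp\{-z^2/(2d+4)\}.$$

*In particular $n^{1/2}h(\hat\theta_n,\theta)$ is bounded in probability, uniformly in $n$ and $\theta$.*

PROOF. Use the metric $r=n^{1/2}h$, for which (D) holds with the same constants. For $j\ge0$ let $T_j$ be a maximal set of points at mutual distances greater than $2^{-j}$. By (D), $T_j$ has at most $Cn^{d/2}2^{jd}$ points, and at most $C(2i+2)^d2^{jd}$ of them lie in any ball of radius $i+1$. Grouping the points by the integer part $i$ of $r(s,t)$ gives

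$$\sum_{t\in T_j}e^{-r^2(s,t)/2}\le M2^{jd}\qquad(s\in\Theta).\tag{5}$$

Let $\lambda$ be a probability measure dominating the countably many $P_t^n$, $t\in\bigcup_jT_j$, and let $g_t=(dP_t^n/d\lambda)^{1/2}$. Put $w_j=2^{-j(d+1)}$. Select the pair $(j,t)$, $t\in T_j$, that maximizes $w_jg_t(x)$, taking the first in a fixed enumeration in case of ties, and set $\hat\theta_n=t$. The maximum is attained $\lambda$-almost everywhere, because the sum of all the $w_jg_t$ has integral at most $\sum_jw_j|T_j|<\infty$. Where it is not attained, give $\hat\theta_n$ a fixed value.

Suppose first that the parameter is a point $s$ of some $T_l$. On the event $E$ that $(j,t)$ is selected we have $w_lg_s\le w_jg_t$. So by (1),

$$P_s^n(E)=\int_Eg_s^2\,d\lambda\le\frac{w_j}{w_l}\int g_sg_t\,d\lambda\le\frac{w_j}{w_l}\,e^{-r^2(s,t)}.$$

Summing over the pairs with $r(s,t)>z$ and using (5), we get

$$P_s^n\{r(\hat\theta_n,s)>z\}\le\frac{e^{-z^2/2}}{w_l}\sum_{j\ge0}w_jM2^{jd}=2M\,2^{l(d+1)}e^{-z^2/2}.$$

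Now let $\theta$ be arbitrary. For each $l\ge0$, maximality gives an $s\in T_l$ with $r(\theta,s)\le2^{-l}\le1$. By the triangle inequality and (2),

$$P_\theta^n\{r(\hat\theta_n,\theta)>z+1\}\le\sqrt2\,2^{-l}+2M\,2^{l(d+1)}e^{-z^2/2}.$$

The estimate does not depend on $l$, so we may choose $l$ with $2^l\le y<2^{l+1}$, where $y=\exp\{z^2/(2d+4)\}$. Since $e^{-z^2/2}=y^{-d-2}$, the right side is then at most $(2\sqrt2+2M)/y$. $\square$

REMARK 3. The argument of this section is tailored to bounded dimension, since (2) is useful only at distances below $n^{-1/2}$. We do not claim the sharp dependence on $d$, the nonparametric rates or the robustness obtained by testing methods in [2] and [3]. These go beyond the three results of [9] considered here.
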